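\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Causal Effects in Twin Studies: Separating Interference from Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one twin's exposure can affect the other twin, the co-twin control method identifies only the difference between a spillover effect and a main effect. We determine when a comparison of monozygotic (MZ) and dizygotic (DZ) pairs separates interference from unmeasured confounding, with no parametric model, no negative controls and no homogeneity of effects. We assume that twins influence each other only once one of them is exposed, that an uninfluenced twin has the same distribution in both zygosity groups, and that every trait of such a twin has a DZ covariance between zero and some fixed fraction of its MZ covariance. Under overlap, the effect of contagion on the prevalence of exposure is then identified if and only if an observable generalized eigenvalue equals one. In the absence of contagion, the same condition identifies the spillover effect in discordant pairs, and it is necessary under overlap and two nondegeneracy conditions. If in addition all confounders are shared by MZ twins, it identifies their main effect as well. When the fraction is specified, we give the sharp identified set and finite-sample confidence intervals for any value of the eigenvalue. We also give root-$n$ estimators under further regularity and rate conditions.
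\end{abstract}

\noindent\textbf{Keywords:} Classical twin design; Contagion; Nonparametric identification; Spillover effect

\section{Introduction}

Twins are useful for causal inference because they offer protection against confounders that nobody has measured. Smith et al.\ \cite{Smith} showed that much of this protection appears to be lost under interference. If one twin's drinking affects the other's later behavior, the co-twin control method estimates a spillover effect minus a main effect. To estimate the two separately, they assumed that there is no unmeasured confounding. They found evidence of spillover in the Minnesota Twin Family Study, and cautioned that unmeasured genetic or other factors could invalidate it. Their application also raises a second difficulty: a twin who drinks may lead the other to start. We call this effect on the exposure \emph{contagion}. Contagion is in general confounded with latent similarity between individuals \cite{Manski,Shalizi}.

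Smith et al.\ compared MZ and DZ pairs as a check on their assumption. Here we show when that comparison can replace the assumption. Consider the pairs in which neither twin is exposed. These twins have not influenced each other, but they are a selected group, because each is included only if the co-twin is also unexposed. The selection could be undone by a weight, computed from the co-twin's measurements, whose expected value is the same in every family. This property seems unverifiable, since it concerns unmeasured variables. However, if familial variation is always partly genetic, a weight has no familial variation precisely when it is \emph{not heritable}, and twin data reveal heritability. The weight can therefore be found by solving a generalized eigenvalue problem.

Our main result, Theorem~\ref{main}, turns this into a necessary and sufficient condition. We assume that influence begins only after a first exposure, that uninfluenced MZ and DZ twins are individually alike, and that familial traits are uniformly heritable. Under overlap, the contagion effect is then identified exactly when the leading eigenvalue equals one. Without contagion, the same criterion governs the spillover effect in discordant pairs, apart from degenerate cases. Confounders may be shared or non-shared, effects may vary arbitrarily between twins, and MZ twins may influence each other more strongly than DZ twins. The only measurement needed may be the outcome itself.

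Section 2 defines the effects, reviews earlier work and states the assumptions. Section 3 gives the criterion, models in which it holds, sharp bounds for when it fails, and an extension to a whole-population effect under stronger assumptions. Section 4 treats estimation, Section 5 gives a numerical example, and Section 6 discusses limitations. Proofs are in the appendices.

\section{Background}

\subsection{Notation and causal effects}

For each pair we observe the zygosity $Z\in\{M,D\}$, binary exposures $A_1,A_2$, and \emph{records} $R_1,R_2$ in a standard Borel space $\mathcal R$. The record $R_j$ collects any measurements on Twin $j$, including the outcome $Y_j=y(R_j)$. All of its components may be affected by both exposures. Functions on $\mathcal R$, including $y$, are bounded and measurable unless stated otherwise. Twins are labeled at random, so all distributions are symmetric in the labels. We write $P_z$ and $E_z$ for probability and expectation given $Z=z$, and we work within a level of any measured shared covariates.

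Let $R_j^{a,b}$ be Twin $j$'s record if their own exposure is set to $a$ and their co-twin's to $b$, and let $Y_j^{a,b}=y(R_j^{a,b})$. Let $A_j^0$ be Twin $j$'s exposure if the co-twin is kept unexposed. The \emph{contagion effect} is
\[
\gamma_z=P_z(A_1=1)-P_z(A_1^0=1).
\]
We say there is \emph{no contagion} if exposures do not respond to one another, so that $A_j=A_j^0$. This is the setting of \cite{Smith}. There we consider the spillover and main effects in discordant pairs, the group on which the co-twin control method is based:
\begin{align*}
\beta_{sp,z}&=E_z\big[Y_1^{0,0}-Y_1^{0,1}\mid A_1=0,A_2=1\big],\\
\beta_{main}&=E_M\big[Y_1^{0,0}-Y_1^{1,0}\mid A_1=0,A_2=1\big].
\end{align*}
Whenever these appear, discordant pairs are assumed to have positive probability. For $\beta_{main}$ only, we use the classical premise of the co-twin control method, \emph{no non-shared confounding} \cite{Sjolander12}: among MZ pairs there is a possibly unobserved variable given which each $Y_j^{1,0}$ is independent of $(A_1,A_2)$ and has a distribution not depending on $j$.

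\subsection{Earlier work}

Several analyses of pairs assume that measured covariates control confounding \cite{Smith,Cai,Hait}. Sj\"olander et al.\ \cite{Sjolander16} describe the bias that interference causes in sibling comparisons. Mallinson and Elwert \cite{Mallinson} identify sibling spillover in a linear fixed-effects model when it runs in one direction only. Other methods allow unmeasured confounding by using an instrument for each member of the pair \cite{Luo}, or a negative control exposure together with a negative control outcome \cite{Egami}. Clark \cite{Clark} gives sensitivity bounds for contagion.

The idea that zygosity carries information about sibling interaction is due to Eaves \cite{Eaves} and Carey \cite{Carey86,Carey92}. They use linear or Gaussian liability models with constant interaction coefficients, in which interaction produces differences between MZ and DZ twins in variance or prevalence. Graham \cite{Graham} uses related variance contrasts in a linear model of peer effects. We know of no earlier nonparametric identification result based on zygosity.

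We borrow three further ideas. Our weight resembles the treatment bridge function of proximal causal inference \cite{Miao,Cui}, although it is determined without negative controls. The special role of pairs in which neither member acts is familiar from entry games \cite{Tamer}. Ross \cite{Ross} uses a leading eigenvector to undo an unknown reweighting in asset pricing.

\subsection{Assumptions}

Define the \emph{uninfluenced record} $S_j$ to be $R_j^{0,0}$ if $A_j^0=0$, and a symbol $*$ otherwise. Up to an additive constant, every bounded function of $S_j$, which we call a \emph{trait}, has the form
\[
h_j(g)=(1-A_j^0)\,g(R_j^{0,0}).
\]
Its cross-twin covariances are $c_z(f,g)=\Cov_z\{h_1(f),h_2(g)\}$. We make three assumptions.

\begin{description}
\item[A1] \emph{(consistency; someone starts first).} $R_j=R_j^{A_j,A_{3-j}}$. If $A_{3-j}=0$ then $A_j=A_j^0$. If $A_1^0=A_2^0=0$ then $A_1=A_2=0$.
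\item[A2] \emph{(twin design).} $S_j$ has the same distribution in MZ and DZ pairs, $P(A_j^0=0)>0$, and $0\le c_D(g,g)\le c_M(g,g)$ for all $g$.
\item[A3] \emph{(heritability).} There is a $\kappa\in[0,1)$ such that $c_D(g,g)\le\kappa\,c_M(g,g)$ for all $g$.
\end{description}

Under \textbf{A1}, an exposed twin may either encourage or deter the other. \textbf{A2} says that zygosity changes the dependence between uninfluenced twins but not their individual distribution. It allows MZ twins to have more similar environments than DZ twins. \textbf{A3} is a uniform version of the empirical rule that all behavioral traits are heritable \cite{Turkheimer}, and $\kappa$ need not be known. Nothing is assumed about the dependence between a twin's own exposure and potential outcomes, or about the distributions of $R^{0,1}$, $R^{1,0}$ and $R^{1,1}$.

One more assumption is used only to prove non-identification.

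\begin{description}
\item[A4] \emph{(overlap).} For some $\eta>0$ and both $z$, $P_z(A_2^0=1\mid A_1^0=0,R_1^{0,0})\ge\eta$ almost surely.
\end{description}

\section{Identification of causal effects when confounders are unmeasured}

\subsection{An eigenvalue criterion}

Our target is the counterfactual measure $m$ on $\mathcal R$ given by $m(f)=E[h_1(f)]$. Its total mass $m(1)$ is the fraction of twins who would stay unexposed if their co-twin did. From pairs with no exposed twin we can compute the symmetric bilinear forms
\[
K_z(f,g)=E_z\big[\mathds 1(A_1=A_2=0)\,f(R_1)\,g(R_2)\big],\qquad \Delta=K_M-K_D .
\]
By \textbf{A1}, the events $\{A_1=A_2=0\}$ and $\{A_1^0=A_2^0=0\}$ coincide. Hence $K_z(f,g)=E_z[h_1(f)h_2(g)]$, and \textbf{A2} and \textbf{A3} give
\begin{equation}\label{decomp}
K_z(f,g)=m(f)m(g)+c_z(f,g),\qquad \Delta(g,g)\ge(1-\kappa)\,c_M(g,g).
\end{equation}
Define
\[
\lambda=\sup\left\{\frac{K_D(g,g)}{K_M(g,g)}:\ K_M(g,g)>0\right\}\le 1 .
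\]
This is a function of the observed distribution. If $\mathcal R$ is finite, $K_M$ and $K_D$ are tables of probabilities and $\lambda$ is their largest generalized eigenvalue.

\begin{theorem}\label{main}
Assume \textbf{A1}--\textbf{A3}, with $\kappa$ unspecified.

(a) Suppose $\lambda=1$. Then $m$ is identified. For any $g_k$ with $K_M(g_k,g_k)=1$ and $K_D(g_k,g_k)\to1$,
\begin{equation}\label{formula}
m(f)=\lim_{k\to\infty}|K_M(f,g_k)|\qquad\text{for all }f\ge0.
\end{equation}
The contagion effect is $\gamma_z=m(1)-P_z(A_1=0)$. If there is no contagion, then
\[
\beta_{sp,z}=\frac{m(y)-E_z[(1-A_1)Y_1]}{P_z(A_1=0,A_2=1)} .
\]
If there is also no non-shared confounding, then
\[
\beta_{main}=\beta_{sp,M}-E_M[Y_2-Y_1\mid A_1=0,A_2=1].
\]

(b) Suppose $\lambda<1$ and \textbf{A4} holds. Then $\gamma_z$ is not identified. Suppose further that there is no contagion, that $\Cov_D(A_1,A_2)>0$, and that $\Cov_D(Y_1,Y_2\mid A_1=A_2=0)>0$. Then $\beta_{sp,z}$ is not identified, even if the absence of contagion is known.
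\end{theorem}

The last display splits the co-twin control contrast into its spillover and main components. If the supremum is attained at $g_0$, then \eqref{formula} says, after a choice of scale and sign, that $m=K_M(\cdot,g_0)$. Thus weighting each unexposed twin by $(1-A_2)g_0(R_2)$ removes the selection on the co-twin. The eigenvector determines the total mass of $m$ as well as its shape, and this is why contagion is identified.

The theorem can also be applied with the exposure defined as ``exposed by age $t$''. At each age where its hypotheses hold and $\lambda=1$, it gives the probability of onset by that age for an uninfluenced twin. Without contagion, the labels $0$ and $1$ can be exchanged, so that the corresponding conditions on doubly exposed pairs identify contrasts involving $Y^{1,1}$.

\subsection{When the conditions hold, and how to check them}

The usual models of behavior genetics are cases of the following \emph{latent factor model}. Each family has an unobserved variable $F$, and each twin has an unobserved familial factor $U_j$. The distribution of $(F,U_j)$ does not depend on zygosity. In MZ pairs $U_1=U_2$, while in DZ pairs $U_1,U_2$ are i.i.d.\ given $F$. Given $(F,U_1,U_2)$, the $S_j$ are independent, and the distribution of $S_j$ depends only on $U_j$. We say that the record is \emph{complete} if the only square-integrable $\phi$ with $E[\phi(U_1)h_1(g)]=0$ for all $g$ is $\phi=0$.

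\begin{proposition}\label{latent}
Assume \textbf{A1}, $P(A_j^0=0)>0$ and the latent factor model. Then \textbf{A2} holds.

(a) \textbf{A3} holds, for any distribution of $S_j$ given $U_j$, in each of the following cases.
\begin{itemize}
\item \emph{Additive genes and common environment.} $U_j=F+\xi_j\in\mathbb R^d$, with independent $F\sim N(0,\Sigma_A/2+\Sigma_C)$ and $\xi_j\sim N(0,\Sigma_A/2)$, and $\Sigma_A$ nonsingular. One can take $\kappa$ to be the largest eigenvalue of $(\Sigma_A+\Sigma_C)^{-1}(\Sigma_A/2+\Sigma_C)$.
\item \emph{Arbitrary genetic architecture.} $U_j$ is the genotype at finitely many loci, the parental alleles are mutually independent, and Mendelian transmission is independent of their values. One can take $\kappa=1/2$.
\item \emph{Latent classes.} $U_j$ takes finitely many values, and every pair of values has positive probability in DZ twins.
\end{itemize}

(b) If the record is complete, then $\lambda=1$. It is complete in each of the following cases.
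\begin{itemize}
\item $U$ takes finitely many values, and the measures $P(A^0=0,R^{0,0}\in\cdot\mid U=u)$ are linearly independent.
\item $U$ is Euclidean and $P(A^0=0\mid U)>0$. Given $A^0=0$, $R^{0,0}=\psi(U)+e$, where $\psi$ is one-to-one and $e$ is independent of $U$ with a nowhere vanishing characteristic function.
\item $R^{0,0}=U+e$, where $e$ is a nonsingular Gaussian vector independent of $U$, and $A^0$ indicates that the first coordinate of $R^{0,0}$ exceeds a threshold.
\end{itemize}

(c) Suppose $F$ and $U$ take finitely many values, the matrix $P(U=u\mid F=f)$ has positive entries and rank equal to the number of values of $U$, and $P(A^0=0\mid U)<1$. If $\lambda<1$, the non-identification statements of Theorem~\ref{main}(b) hold within the latent factor model itself.
\end{proposition}

For example, the first case of (a) with the last case of (b) is the multivariate ACE model with a recorded liability. It has unmeasured genetic, common environmental and non-shared confounding together. Part (c) shows that the need for $\lambda=1$ does not come from stating the assumptions in terms of covariances.

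Call the record \emph{rich} if there are $g_k$ with $m(g_k)=1$ and $c_M(g_k,g_k)\to0$. This says that weights with vanishing familial variation exist. Both richness and \textbf{A3} concern unobserved quantities, but each makes the other checkable. Let $\lambda_2$ be the supremum of $\min_{g\in V\setminus\{0\}}K_D(g,g)/K_M(g,g)$ over two-dimensional spaces $V$ on which $K_M$ is positive definite, and let $\lambda_2=0$ if there is no such space. For finite $\mathcal R$ this is the second generalized eigenvalue.

\begin{proposition}\label{check}
Assume \textbf{A1} and \textbf{A2}. If \textbf{A3} holds, then $\lambda_2\le\kappa$, and the record is rich if and only if $\lambda=1$. If the record is rich, then \textbf{A3} holds if and only if $\lambda_2<1$, and the smallest valid $\kappa$ is then $\lambda_2$.
\end{proposition}

So when $\lambda=1>\lambda_2$, formula \eqref{formula} is valid under \textbf{A1}, \textbf{A2} and either one of heritability and richness.

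\subsection{Sharp bounds}

Specifying $\kappa$ gives a sensitivity analysis whose parameter is familiar to twin researchers: the largest ratio of a DZ correlation to an MZ correlation.

\begin{theorem}\label{sharp}
Fix an observed distribution generated under \textbf{A1} and \textbf{A2}, and fix $\kappa\in[0,1)$. A finite measure $m$ is compatible with it under \textbf{A1}--\textbf{A3} with this $\kappa$ if and only if
\begin{align}
&m\ge K_z(\cdot,1)\quad\text{and}\quad 2m(1)\le1+K_z(1,1)&&\text{for }z=M,D,\label{lin}\\
&K_M(g,g)-\frac{\Delta(g,g)}{1-\kappa}\le m(g)^2\le K_D(g,g)&&\text{for all }g.\label{quad}
\end{align}
Assuming no contagion adds exactly the constraint $m(1)=P_z(A_1=0)$ for both $z$. Every compatible $m$ satisfies, for all $f\ge0$ and all $g$,
\begin{equation}\label{key}
\Big|\,|K_M(f,g)|-m(f)K_M(g,g)^{1/2}\Big|\le\left\{\frac{2K_M(f,f)\,\Delta(g,g)}{1-\kappa}\right\}^{1/2}.
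\end{equation}
\end{theorem}

For $0\le f\le1$, \eqref{key} confines $m(f)$ to an interval of length at most $2\{2(1-\lambda)/(1-\kappa)\}^{1/2}$. Identification therefore deteriorates continuously as $\lambda$ falls below one.

\subsection{An effect in the whole population}

If a twin's co-twin is kept unexposed and the twin is left to act freely, the twin's outcome is $Y^{A^0,0}$. The contrast $E_z[Y_1]-E[Y^{A^0,0}]$ is the total effect of co-twin exposure over all twins, through both contagion and spillover. To identify it we also use the discordant pairs, under stronger assumptions.

\begin{description}
\item[B1] There are indicators $N_j$ with $\{A_j=1,A_{3-j}=0\}=\{A_j^0=1,N_{3-j}=1\}$.
\item[B2] The latent factor model holds with $(A_j^0,N_j,R_j^{0,0},R_j^{1,0},R_j^{0,1})$ in place of $S_j$. For some $\kappa<1$, $\Var E[\phi(U)\mid F]\le\kappa\Var\phi(U)$ for all square-integrable $\phi$.
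\item[B3] The only square-integrable $\phi$ with $E[\phi(U)A^0f(R^{1,0})]=0$ for all $f$ is $\phi=0$.
\end{description}

\textbf{B1} holds if contagion never deters, with $N_j$ indicating that Twin $j$ would stay unexposed whatever the co-twin did. Unlike \textbf{A2}, \textbf{B2} makes the mechanism of influence the same in MZ and DZ pairs. Let
\[
L_z(f,g)=E_z\big[\mathds 1(A_1=1,A_2=0)f(R_1)g(R_2)\big].
\]

\begin{theorem}\label{pop}
Assume \textbf{A1}--\textbf{A3}, \textbf{B1}--\textbf{B3} and $\lambda=1$. If some $g$ satisfies the observable conditions $L_M(\cdot,g)=L_D(\cdot,g)$ and $L_M(1,g)\ne0$, then
\[
E\big[Y^{A^0,0}\big]=m(y)+\{1-m(1)\}\frac{L_M(y,g)}{L_M(1,g)} .
\]
\end{theorem}

\section{Estimation}

\subsection{Estimators}

We observe independent samples of $n_M$ MZ pairs and $n_D$ DZ pairs, with $n=n_M+n_D$ and $n_M/n\to p\in(0,1)$. The effects in Theorem~\ref{main} are smooth functions of $m(1)$, $m(y)$ and ordinary means. It is therefore enough to find an asymptotically linear estimator of $m(f)$. Put
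\[
H(f,g)=\tfrac12\,\mathds 1(A_1=A_2=0)\{f(R_1)g(R_2)+f(R_2)g(R_1)\}.
\]
Let $\widehat E_z$ be the sample mean in group $z$, and let $\widehat K_z=\widehat E_zH$, $\widehat\Delta=\widehat K_M-\widehat K_D$ and $\|g\|_\Delta=\Delta(g,g)^{1/2}$. We use two nuisance functions, a weight $g_0$ and a correction $r_0$, which satisfy
\begin{equation}\label{nuis}
m(g_0)=1,\qquad\|g_0\|_\Delta=0,\qquad\Delta(r_0,\cdot)=c_M(f,\cdot).
\end{equation}
Given estimates $\hat g,\hat r$ from an independent sample, define
\[
\widehat m(f)=\frac{\widehat K_M(f,\hat g)-\widehat\Delta(\hat r,\hat g)}{\widehat K_M(\hat g,\hat g)^{1/2}} .
\]

\begin{theorem}\label{est}
Assume \textbf{A1}--\textbf{A3}.

(a) Suppose $g_0,r_0\in L^4(m)$ satisfy \eqref{nuis}, that $(\hat g,\hat r)\to(g_0,r_0)$ in $L^4(m)$ in probability, and that $\|\hat g\|_\Delta(\|\hat g\|_\Delta+\|\hat r-r_0\|_\Delta)=o_p(n^{-1/2})$. Then
\[
\widehat m(f)-m(f)=(\widehat E_M-E_M)\varphi_M+(\widehat E_D-E_D)\varphi_D+o_p(n^{-1/2}),
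\]
where $\varphi_M=H\big(f-r_0-\tfrac12m(f)g_0,\,g_0\big)$ and $\varphi_D=H(r_0,g_0)$. In particular, $\sqrt n\{\widehat m(f)-m(f)\}$ is asymptotically normal with mean zero and variance $\Var_M(\varphi_M)/p+\Var_D(\varphi_D)/(1-p)$.

(b) Suppose $\mathcal R$ is finite, $K_D$ is nonsingular and $\lambda=1$. Then the conditions in (a) hold for the estimates given in Appendix C, and $r_0$ may be replaced by $r_0+tg_0$ for any real $t$. Suppose also that all observed cells have positive probability and that the inequalities \eqref{lin} are strict in every coordinate. Then the variance-minimizing $t$ attains the efficiency bound for $m(f)$ in the model defined by \textbf{A1}--\textbf{A3} and $\lambda=1$.
\end{theorem}

Splitting the data in half and averaging the two resulting estimators \cite{DML} gives the same expansion on the full sample.

\subsection{Confidence intervals}

Theorem~\ref{est} supports Wald intervals. When $\kappa$ is specified, there is also an interval that needs neither $\lambda=1$ nor any rate condition. Let $0\le f\le1$. Let $g_1,g_2,\ldots$ list the simple functions with rational values in $[-1,1]$ over a countable algebra that generates the Borel sets. Put
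\[
\epsilon_k=\left\{\frac{2\log(6k(k+1)/\alpha)}{\min(n_M,n_D)}\right\}^{1/2},
\]
and let $I$ be the set of $\theta\in[0,1]$ such that, for every $k$,
\[
\Big|\,|\widehat K_M(f,g_k)|-\theta\,\widehat K_M(g_k,g_k)_+^{1/2}\Big|
\le\left\{\frac{2\big(\widehat\Delta(g_k,g_k)+2\epsilon_k\big)_+}{1-\kappa}\right\}^{1/2}+\epsilon_k+\epsilon_k^{1/2}.
\]

\begin{theorem}\label{ci}
Under \textbf{A1}--\textbf{A3} with the specified $\kappa$, the interval $I$ contains $m(f)$ with probability at least $1-\alpha$ at every sample size. Almost surely, the limit superior of its length is at most $2\{2(1-\lambda)/(1-\kappa)\}^{1/2}$. In particular, its length tends to zero whenever $\lambda=1$.
\end{theorem}

\section{A numerical example}

Let the record be a single binary outcome. Take two equally likely latent classes, which agree in 80\% of DZ pairs. In the two classes, let $P(A^0=0\mid U)$ be $0.8$ and $0.4$, and let $P(Y^{0,0}=1\mid A^0=0,U)$ be $0.25$ and $0.75$. The analyst does not know this structure. With rows and columns indexed by $Y=0,1$, the observed tables are
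\[
K_M=\begin{pmatrix}0.185&0.075\\0.075&0.065\end{pmatrix},\qquad
K_D=\begin{pmatrix}0.160&0.080\\0.080&0.064\end{pmatrix}.
\]
Their generalized eigenvalues are $1$ and $0.6$. The normalized leading eigenvector is $g_0=(1,5)/1.6$, and $m=K_Mg_0=(0.35,0.25)$, which is the true value. Thus 40\% of twins would be exposed without their co-twin's influence. If 50\% of MZ twins are observed to be exposed, then $\gamma_M=0.10$.

Now suppose instead that there is no contagion, and that $Y=1$ for 55\% of the unexposed twins in discordant MZ pairs. In MZ pairs with no exposed twin the figure is 35\%, which suggests a large spillover. Theorem~\ref{main} gives
\[
\beta_{sp,M}=\frac{0.25-(0.14+0.2\times0.55)}{0.2}=0,
\]
so the whole difference is due to confounding.

\section{Discussion}

Under \textbf{A1}--\textbf{A4}, whether a twin study identifies contagion is decided by one observable number. Without contagion, the same number governs spillover, outside degenerate cases. Adding measurements to the record cannot decrease $\lambda$. These may be measurements affected by the exposures, provided that \textbf{A2} and \textbf{A3} hold for the enlarged record.

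The assumptions have real content. \textbf{A2} can fail if unexposed twins influence each other's records. It can also fail because DZ twinning is related to maternal age and fertility treatment, which should be among the shared covariates. \textbf{A3} fails if the familial variation of some trait is due entirely to unmeasured common environment. Proposition~\ref{check} detects this when the record is rich, but the two conditions can fail together undetected. For instance, an unrecorded household rule that forces both twins to be exposed would be mistaken for contagion.

Our spillover and main effects refer to discordant pairs. We have not identified the four population means $E[Y^{a,b}]$ that Smith et al.\ estimate under no unmeasured confounding, and our result for $\beta_{main}$ does not adjust for measured non-shared confounders. Finally, the estimators depend on differences between MZ and DZ covariances, so they are likely to need large registries. We have not assessed them on real data.

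\begin{thebibliography}{99}

\bibitem{Cai} X.~Cai, W.~W. Loh, and F.~W. Crawford. Identification of causal intervention effects under contagion. arXiv:1912.04151, 2019.

\bibitem{Carey86} G.~Carey. Sibling imitation and contrast effects. \emph{Behavior Genetics}, 16:319--341, 1986.

\bibitem{Carey92} G.~Carey. Twin imitation for antisocial behavior: implications for genetic and family environment research. \emph{Journal of Abnormal Psychology}, 101:18--25, 1992.

\bibitem{DML} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem{Clark} D.~A. Clark. Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197, 2026.

\bibitem{Cui} Y.~Cui, H.~Pu, X.~Shi, W.~Miao, and E.~Tchetgen Tchetgen. Semiparametric proximal causal inference. arXiv:2011.08411, 2020.

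\bibitem{Eaves} L.~Eaves. A model for sibling effects in man. \emph{Heredity}, 36:205--214, 1976.

\bibitem{Egami} N.~Egami and E.~J. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. arXiv:2109.01933, 2021.

\bibitem{Graham} B.~S. Graham. Identifying social interactions through conditional variance restrictions. \emph{Econometrica}, 76:643--660, 2008.

\bibitem{Hait} S.~Hait. Beyond actor-partner associations: a target-trial framework for causal spillover effects in longitudinal dyadic data. arXiv:2610.00181, 2026.

\bibitem{Luo} S.~Luo, K.~Shuai, Y.~Zhang, W.~Li, and Y.~He. Identification and estimation of direct and spillover effects in dyads using instrumental variables. arXiv:2504.05658, 2025.

\bibitem{Mallinson} D.~C. Mallinson and F.~Elwert. Estimating sibling spillover effects with unobserved confounding using gain-scores. arXiv:2102.11150, 2021.

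\bibitem{Manski} C.~F. Manski. Identification of endogenous social effects: the reflection problem. \emph{Review of Economic Studies}, 60:531--542, 1993.

\bibitem{Miao} W.~Miao, Z.~Geng, and E.~J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem{Ross} S.~Ross. The recovery theorem. \emph{Journal of Finance}, 70:615--648, 2015.

\bibitem{Shalizi} C.~R. Shalizi and A.~C. Thomas. Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods \& Research}, 40:211--239, 2011.

\bibitem{Sjolander12} A.~Sj\"olander, T.~Frisell, and S.~\"Oberg. Causal interpretation of between-within models for twin research. \emph{Epidemiologic Methods}, 1:217--237, 2012.

\bibitem{Sjolander16} A.~Sj\"olander, T.~Frisell, R.~Kuja-Halkola, S.~\"Oberg, and J.~Zetterqvist. Carryover effects in sibling comparison designs. \emph{Epidemiology}, 27:852--858, 2016.

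\bibitem{Smith} B.~Smith, E.~L. Ogburn, M.~McGue, S.~Basu, and D.~O. Scharfstein. Causal effects in twin studies: the role of interference. arXiv:2007.04511, 2020.

\bibitem{Tamer} E.~Tamer. Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies}, 70:147--165, 2003.

\bibitem{Tsiatis} A.~A. Tsiatis. \emph{Semiparametric Theory and Missing Data}. Springer, 2006.

\bibitem{Turkheimer} E.~Turkheimer. Three laws of behavior genetics and what they mean. \emph{Current Directions in Psychological Science}, 9:160--164, 2000.

\end{thebibliography}

\appendix

\section{Identification and sharp bounds}

By \textbf{A2} and the first identity in \eqref{decomp}, the forms $c_z$, $K_z$ and $\Delta$ are symmetric and positive semidefinite. They therefore satisfy the Cauchy--Schwarz inequality.

\subsection{Proof of Theorem~\ref{sharp}}

\emph{Necessity.} Given $Z=z$, the distribution of $(S_1,S_2)$ is determined by $K_z$ and $m$. It equals $K_z$ on $\mathcal R\times\mathcal R$, it equals $m-K_z(\cdot,1)$ on each of $\mathcal R\times\{*\}$ and $\{*\}\times\mathcal R$, and it puts mass $1-2m(1)+K_z(1,1)$ at $(*,*)$. Nonnegativity gives \eqref{lin}. After substituting $c_z(g,g)=K_z(g,g)-m(g)^2$, the inequalities $0\le c_D(g,g)\le\kappa c_M(g,g)$ become exactly \eqref{quad}. Without contagion, $m(1)=P_z(A_1^0=0)=P_z(A_1=0)$.

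\emph{Sufficiency.} Let $m$ satisfy \eqref{lin} and \eqref{quad}. Draw the observed data from $P_z$, and add potential variables as follows. If neither twin is exposed, set $A_1^0=A_2^0=0$. Otherwise choose an exposed twin uniformly at random, call that twin the first, and set their $A^0$ to $1$. For the other twin, called the second, set $A^0=0$ with probability
\[
\frac{2\{m(1)-K_z(1,1)\}}{1-K_z(1,1)},
\]
and $A^0=1$ otherwise. This probability lies in $[0,1]$ by \eqref{lin}. If the second twin has $A^0=0$, draw their $R^{0,0}$ from the normalization of the measure $m-K_z(\cdot,1)$. Set every other potential record equal to the twin's observed record.

The construction is symmetric in the twins. It satisfies \textbf{A1}, because an exposed twin with an unexposed co-twin is always first, every pair with an exposed twin has a first twin, and $R^{0,0}$ is redrawn only when it is unobserved. Twin 1 is second and has $A_1^0=0$ with probability $m(1)-K_z(1,1)$. Hence the distribution of $S_1$ on $\mathcal R$ is $K_z(\cdot,1)+\{m-K_z(\cdot,1)\}=m$ in both groups, with $m(1)\ge K_z(1,1)>0$. The covariance inequalities in \textbf{A2} and \textbf{A3} follow from $\Delta\ge0$ and \eqref{quad}.

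If $m(1)=P_z(A_1=0)$ for both $z$, we may instead make each exposure unresponsive to the other, so that $A_j^0=A_j$. We then redraw $R^{0,0}$ for the unexposed twin in each discordant pair. Since $P_z(A_1=0,A_2=1)=m(1)-K_z(1,1)$, the same calculation applies.

\emph{Inequality \eqref{key}.} If $K_M(g,g)=0$, the left side is zero. Otherwise, by homogeneity, we may take $K_M(g,g)=1$ and $s=m(g)\ge0$. Then $c_M(g,g)=1-s^2$, so $s\le1$. By \eqref{decomp} and two uses of the Cauchy--Schwarz inequality,
\begin{align*}
|K_M(f,g)-m(f)|&\le m(f)(1-s)+c_M(f,f)^{1/2}(1-s^2)^{1/2}\\
&\le\{m(f)^2+c_M(f,f)\}^{1/2}\{(1-s)^2+1-s^2\}^{1/2}\\
&=\{2K_M(f,f)(1-s)\}^{1/2}.
\end{align*}
Also $1-s\le1-s^2=c_M(g,g)\le\Delta(g,g)/(1-\kappa)$. Since $m(f)\ge0$, replacing $K_M(f,g)$ by its absolute value does not increase the left side. \qed

\subsection{Proof of Theorem~\ref{main}}

\emph{Part (a).} We have $\Delta(g_k,g_k)\to0$, so \eqref{key} gives \eqref{formula}. The sequence $g_k$ can be chosen from the observed distribution alone, and the formula does not involve $\kappa$. Hence $m$ is identified. The expression for $\gamma_z$ follows from $P(A_1^0=0)=m(1)$.

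Without contagion, \textbf{A1} gives
\begin{align*}
m(y)-E_z[(1-A_1)Y_1]&=E_z\big[(1-A_1)(Y_1^{0,0}-Y_1)\big]\\
&=E_z\big[(1-A_1)A_2\,(Y_1^{0,0}-Y_1^{0,1})\big],
\end{align*}
which proves the formula for $\beta_{sp,z}$. Let $\mathcal D=\{A_1=0,A_2=1\}$. With no non-shared confounding, conditioning on the shared variable gives
\[
E_M[Y_1^{1,0}\mid\mathcal D]=E_M[Y_2^{1,0}\mid\mathcal D]=E_M[Y_2\mid\mathcal D].
\]
Since $Y_1=Y_1^{0,1}$ on $\mathcal D$, the formula for $\beta_{main}$ follows.

\emph{Part (b).} Since $\Delta\ge(1-\lambda)K_M$, the left inequality in \eqref{quad} is vacuous for $\kappa=\lambda$. By Theorem~\ref{sharp}, any measure $m'$ satisfying \eqref{lin} and $m'(g)^2\le K_D(g,g)$ for all $g$ is therefore compatible with the data under \textbf{A1}--\textbf{A3}.

Assumption \textbf{A4} is equivalent to $K_z(\cdot,1)\le(1-\eta)m$. For $0<t<\eta$, the measure $m'=(1-t)m$ thus meets these conditions, and it satisfies \textbf{A4} with a smaller constant. Its mass differs from $m(1)$, so $\gamma_z$ is not identified.

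For the second claim, $\Cov_D(A_1,A_2)>0$ means that $K_D(1,1)>m(1)^2$. Let $\tilde y=y-K_D(y,1)/K_D(1,1)$. Then $K_D(\tilde y,1)=0$ and
\[
K_D(y,\tilde y)=K_D(\tilde y,\tilde y)=K_D(1,1)\,\Cov_D(Y_1,Y_2\mid A_1=A_2=0)>0 .
\]
Put $b_s=m(1)/K_D(1,1)+s\tilde y$. For small $|s|$ we have $b_s\ge0$ and
\[
K_D(b_s,b_s)=\frac{m(1)^2}{K_D(1,1)}+s^2K_D(\tilde y,\tilde y)\le1 .
\]
So $\mu_s=K_D(\cdot,b_s)$ is a measure of mass $m(1)$, and $\mu_s(g)^2\le K_D(g,g)$ by Cauchy--Schwarz. Fix $0<t<\eta$ and let $m'=(1-t)m+t\mu_s$. This measure has mass $m(1)$ and satisfies \eqref{lin} and \textbf{A4}. By convexity it also satisfies $m'(g)^2\le K_D(g,g)$. It is therefore compatible with the data under no contagion. Since $m'(y)$ is strictly increasing in $s$, $\beta_{sp,z}$ is not identified. \qed

\subsection{Proof of Proposition~\ref{check}}

Assume \textbf{A3}. Every two-dimensional space contains a nonzero $g$ with $m(g)=0$. For this $g$ we have $K_z(g,g)=c_z(g,g)$, so $\lambda_2\le\kappa$. If the record is rich, then $K_z(g_k,g_k)\to1$ for both $z$, so $\lambda=1$. Conversely, if $\lambda=1$, take $g_k$ as in Theorem~\ref{main}. By \eqref{decomp}, $c_M(g_k,g_k)\to0$ and $m(g_k)^2\to1$. The functions $g_k/m(g_k)$ then show that the record is rich.

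Now assume only that the record is rich, with sequence $g_k$. Let $c_M(f,f)>0$ and put $f_k=f-m(f)g_k$, so that $m(f_k)=0$. By \textbf{A2}, $c_z(g_k,g_k)\to0$ for both $z$. The Gram matrix of $(g_k,f_k)$ under $K_z$ therefore converges to $\operatorname{diag}\{1,c_z(f,f)\}$. It follows that the minimum of $K_D/K_M$ on their span converges to $c_D(f,f)/c_M(f,f)$. Hence $c_D(f,f)\le\lambda_2c_M(f,f)$, and by \textbf{A2} this also holds when $c_M(f,f)=0$. So $\lambda_2<1$ implies \textbf{A3} with $\kappa=\lambda_2$. The converse and the minimality of $\lambda_2$ follow from the first paragraph. \qed

\section{Latent factor models}

\subsection{Proof of Proposition~\ref{latent}}

Write $\nu_u(g)=E[h_1(g)\mid U_1=u]$. Conditional independence gives
\[
c_M(g,g)=\Var\,\nu_U(g),\qquad c_D(g,g)=\Var\,E[\nu_U(g)\mid F],
\]
so \textbf{A2} holds.

\emph{Part (a).} It suffices to show that $\Cov_D\{\phi(U_1),\phi(U_2)\}\le\kappa\Var\phi(U)$ for all square-integrable $\phi$.

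In the Gaussian case, a linear change of coordinates turns $(U_1,U_2)$ into $d$ independent standard bivariate normal pairs. Their correlations $\rho_i$ are the eigenvalues of the stated matrix, and they lie in $[0,1)$ because $\Sigma_A$ is nonsingular. Let $\phi_a$ be the coefficients of $\phi$ in the orthonormal Hermite basis. By Mehler's formula, the covariance is
\[
\sum_{a\ne0}\phi_a^2\prod_i\rho_i^{a_i}\le\big(\max_i\rho_i\big)\Var\phi(U).
\]

In the genetic case, $U_1$ is a vector of independent alleles. The vector $U_2$ agrees with $U_1$ on the random set $\mathcal I$ of coordinates shared by descent, and is an independent copy elsewhere. The set $\mathcal I$ is independent of the allele values and contains each coordinate with probability $1/2$. Let $\phi=\sum_T\phi_T$ be the Hoeffding decomposition over sets $T$ of coordinates. The covariance is
\[
\sum_{T\ne\emptyset}P(T\subseteq\mathcal I)\Var\phi_T\le\tfrac12\Var\phi(U).
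\]

For latent classes, let $\pi$ be the distribution of $U$, let $J$ be that of $(U_1,U_2)$ in DZ pairs, and let $\epsilon=\min_{u,v}J(u,v)/\{\pi(u)\pi(v)\}>0$. The variance minus the covariance is
\[
\tfrac12\sum_{u,v}J(u,v)\{\phi(u)-\phi(v)\}^2\ge\epsilon\Var\phi(U),
\]
so we may take $\kappa=1-\epsilon$.

\emph{Part (b).} Completeness says that the functions $u\mapsto\nu_u(g)$ are dense in $L^2$. So there are $g_k$ with $\nu_U(g_k)\to1$ in $L^2$. Then $K_z(g_k,g_k)\to1$ for both $z$, and $\lambda=1$.

The first case is immediate. For the others, suppose $E[\phi(U_1)h_1(g)]=0$ for all $g$. In the second case, take $g(r)$ to be the real and imaginary parts of $\exp(\mathrm i s^\top r)$, and divide by the characteristic function of $e$. This gives
\[
E\big[\phi(U)\,P(A^0=0\mid U)\exp\{\mathrm i s^\top\psi(U)\}\big]=0\quad\text{for all }s.
\]
Uniqueness of Fourier transforms and injectivity of $\psi$ give $\phi=0$. In the third case, let $p_e$ be the density of $e$. The function $r\mapsto E[\phi(U)p_e(r-U)]$ is real analytic and vanishes on a half-space, so it vanishes everywhere. Taking Fourier transforms again gives $\phi=0$.

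\emph{Part (c).} With $\pi$ and $J$ as above,
\[
K_M=\sum_u\pi(u)\,\nu_u\otimes\nu_u,\qquad K_D=\sum_{u,v}J(u,v)\,\nu_u\otimes\nu_v .
\]
Since $\lambda<1$, no $g$ has $\nu_u(g)=1$ for all $u$. By linear algebra, there is a vector $w$ with $\sum_uw(u)\nu_u=0$ and $\sum_uw(u)\ne0$. Let $\phi$ be a vector close to $\mathbf 1$ with $\sum_u\pi(u)\phi(u)^2=1$, and let $a$ solve
\begin{equation}\label{solve}
\{(w^\top\phi)I+w\phi^\top\}\,a=\{\operatorname{diag}(\pi)-J\}\phi .
\end{equation}
The matrix on the left has eigenvalues $w^\top\phi$ and $2w^\top\phi$, which are nonzero. The right side vanishes at $\phi=\mathbf 1$, so $a\to0$ as $\phi\to\mathbf 1$. Define
\begin{gather*}
\pi'(u)=\pi(u)\phi(u)^2,\qquad\nu'_u=\nu_u/\phi(u),\\
J'(u,v)=\phi(u)\phi(v)\{J(u,v)+w(u)a(v)+a(u)w(v)\}.
\end{gather*}
These leave $K_M$ and $K_D$ unchanged, and $J'$ has margins $\pi'$ by \eqref{solve}. For $\phi$ near $\mathbf 1$, each $\nu'_u$ has mass less than one.

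By hypothesis, $J=BB^\top$ for a matrix $B$ with positive entries and full row rank. The map $B\mapsto BB^\top$ has a derivative that is onto the symmetric matrices at such a $B$. So for $\phi$ near $\mathbf 1$ we have $J'=B'B'^\top$ with $B'$ positive. Thus $J'$ is a mixture of i.i.d.\ pairs, and we have a latent factor model that satisfies \textbf{A3} by part (a). Its counterfactual measure is $m'=\sum_u\pi(u)\phi(u)\nu_u$. This measure satisfies \eqref{lin} and \eqref{quad}, so the construction in Appendix A.1 realizes the new distribution of $(S_1,S_2)$ together with the given observed data. The latent variables can then be drawn from their conditional distribution given $(Z,S_1,S_2)$.

It remains to vary $m'$. The vectors $\mathbf 1$ and $\nu_\cdot(1)$ are linearly independent, since $\nu_\cdot(1)\ne0$ and no $g$ has $\nu_\cdot(g)=\mathbf 1$. Hence the map $\phi\mapsto(\sum_u\pi(u)\phi(u)^2,\,m'(1))$ has a surjective derivative at $\mathbf 1$, and $m'(1)$ can be varied. If $\Cov_D(Y_1,Y_2\mid A_1=A_2=0)>0$, then $\nu_\cdot(y)$ is not a multiple of $\nu_\cdot(1)$. The three vectors $\mathbf 1,\nu_\cdot(1),\nu_\cdot(y)$ are then linearly independent. So $m'(y)$ can be varied with $m'(1)$ fixed, and the construction without contagion applies. \qed

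\subsection{Proof of Theorem~\ref{pop}}

Let $w_f(U)=E[A^0f(R^{1,0})\mid U]$ and $v(U)=E[Ng(R^{0,1})\mid U]$. By \textbf{B1} and \textbf{B2},
\[
L_M(f,g)=E[w_f(U)v(U)],\qquad L_D(f,g)=E_D[w_f(U_1)v(U_2)].
\]
These are equal for all $f$, so \textbf{B3} gives $v(U_1)=E_D[v(U_2)\mid U_1]$. Therefore
\[
\Var v(U)=\Cov_D\{v(U_1),v(U_2)\}\le\kappa\Var v(U),
\]
and $v$ is constant. It follows that $L_M(y,g)/L_M(1,g)=E[Y^{1,0}\mid A^0=1]$. The result follows from $Y^{A^0,0}=(1-A^0)Y^{0,0}+A^0Y^{1,0}$ and Theorem~\ref{main}(a). \qed

\section{Estimation}

\subsection{Proof of Theorem~\ref{est}}

\emph{Part (a).} Since $K_z(\cdot,1)\le m$,
\[
|K_z(f,g)|\le\|f\|_{L^2(m)}\|g\|_{L^2(m)},\qquad
\|H(f,g)\|_{L^2(P_z)}\le\|f\|_{L^4(m)}\|g\|_{L^4(m)}.
\]
In particular, the forms and the relations \eqref{decomp} extend to $L^2(m)$. Let $\Psi(g,r)$ be the population version of the estimator. By \eqref{decomp} and \eqref{nuis},
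\[
\Psi(g,r)=\frac{m(f)m(g)+\Delta(r_0-r,g)}{\{m(g)^2+c_M(g,g)\}^{1/2}} .
\]
For $x\ge0$ we have $0\le1-(1+x)^{-1/2}\le x/2$. So when $m(g)>0$,
\begin{equation}\label{rem}
|\Psi(g,r)-m(f)|\le\frac{\|r-r_0\|_\Delta\|g\|_\Delta}{m(g)}+\frac{|m(f)|\,\|g\|_\Delta^2}{2(1-\kappa)\,m(g)^2}.
\end{equation}
Since $m(\hat g)\to1$ in probability, $\Psi(\hat g,\hat r)=m(f)+o_p(n^{-1/2})$.

Now condition on $(\hat g,\hat r)$. By Chebyshev's inequality and convergence in $L^4(m)$, the sampling error of the numerator of $\widehat m(f)$ is
\[
(\widehat E_M-E_M)H(f-r_0,g_0)+(\widehat E_D-E_D)H(r_0,g_0)+o_p(n^{-1/2}).
\]
Similarly, the sampling error of $\widehat K_M(\hat g,\hat g)$ is $(\widehat E_M-E_M)H(g_0,g_0)+o_p(n^{-1/2})$. The population values of these two quantities converge in probability to $m(f)$ and $1$. A Taylor expansion of $(x,v)\mapsto xv^{-1/2}$ gives the stated expansion, and the central limit theorem gives normality.

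\emph{Part (b).} Regard functions and measures as vectors, and forms as matrices. Both $K_D$ and $K_M$ are positive definite. By Proposition~\ref{check}, the generalized eigenvalue $1$ is simple. Let $g_0$ be its eigenvector, normalized so that $K_M(g_0,g_0)=1$ and $K_M(1,g_0)>0$. By \eqref{decomp}, $c_Mg_0=0$, $m(g_0)=1$ and $m=K_Mg_0$. Let $r_0$ solve
\[
(\Delta+mm^\top)\,r_0=(K_M-mm^\top)f .
\]
The matrix on the left is at least $(1-\kappa)K_M$, so it is invertible. Multiplying by $g_0^\top$ gives $m(r_0)=0$, and hence \eqref{nuis} holds. These formulas define $g_0$ and $r_0$ as smooth functions of $(K_M,K_D)$ near the true value, using the leading eigenvector. Their sample versions $\hat g,\hat r$ are therefore root-$n$ consistent when computed from a sample of order $n$. This verifies the conditions in (a). They also hold for $\hat r+\hat t\hat g$, with limit $r_0+tg_0$, whenever $\hat t\to t$ in probability.

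For efficiency, we first describe the model near the true distribution $P$. Let $P'$ be a nearby symmetric observed distribution with $\lambda(P')=1$, and let $m'=K'_Mg'_0$. The other generalized eigenvalues remain in $(0,1)$. In the basis of eigenvectors, $K'_M-m'm'^\top$ and $K'_D-m'm'^\top$ are $\operatorname{diag}(0,1,\ldots,1)$ and $\operatorname{diag}(0,\lambda'_2,\lambda'_3,\ldots)$. So $\Delta'\ge0$, and \eqref{quad} holds with $\kappa=\lambda'_2$. Condition \eqref{lin} holds by continuity. The construction in Appendix A.1 shows that $P'$ belongs to the model. The model is therefore locally the hypersurface $\{\lambda=1\}$ in a two-sample multinomial model.

The derivative of the simple eigenvalue at $P$ is $d\lambda=dK_D(g_0,g_0)-dK_M(g_0,g_0)$. Its gradient is thus represented by the pair of functions $(-H(g_0,g_0),H(g_0,g_0))$ on MZ and DZ pairs. This gradient is nonzero, because $H(g_0,g_0)$ has mean one and vanishes on pairs with an exposed twin.

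Apply \eqref{rem} at a point $P'$ of the hypersurface, with $(g,r)$ fixed at $(g_0,r_0)$. Since $\|g_0\|_{\Delta'}=\|g_0-g'_0\|_{\Delta'}$, we obtain
\[
\Psi_{P'}(g_0,r_0)-m'(f)=O(\|P'-P\|^2).
\]
Hence $(\varphi_M,\varphi_D)$ represents a gradient of $m(f)$ on the model. All other gradients differ from it by a multiple of the gradient of $\lambda$, and replacing $r_0$ by $r_0+tg_0$ adds exactly $t$ times that gradient. The efficiency bound is the smallest variance among gradients \cite{Tsiatis}, so it is attained by minimizing over $t$. \qed

\subsection{Proof of Theorem~\ref{ci}}

Each of $\widehat K_M(f,g_k)$, $\widehat K_M(g_k,g_k)$ and $\widehat K_D(g_k,g_k)$ is an average of independent variables in $[-1,1]$. By Hoeffding's inequality, each differs from its mean by more than $\epsilon_k$ with probability at most $\alpha/\{3k(k+1)\}$. These probabilities sum to $\alpha$. Outside the union of these events, $m(f)\in I$. This follows from \eqref{key}, the bounds $K_M(f,f)\le1$ and $m(f)\le1$, and the inequality $|x_+^{1/2}-v^{1/2}|\le|x-v|^{1/2}$ for $v\ge0$.

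Fix $k$ with $K_M(g_k,g_k)>0$. By the strong law of large numbers, the $k$th constraint defines an interval of real $\theta$ whose length converges almost surely to
\[
2\left[\frac{2}{1-\kappa}\left\{1-\frac{K_D(g_k,g_k)}{K_M(g_k,g_k)}\right\}\right]^{1/2}.
\]
The $g_k$ are dense in $L^2(m)$ among functions bounded by one, so the supremum of the ratio over $k$ is $\lambda$. Taking the infimum of these lengths completes the proof. \qed

\end{document}
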